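# Pair Frequencies under the Independent Natural Extension Can Be Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independent natural extension of identical marginals satisfies a weak law of large numbers whose bounds are read off from the marginal. We extend this law, with sharp bounds, to gambles on several consecutive variables, and show how complicated the bounds become. For every $d$ we construct a single marginal, whose credal set is a rational polytope, with a *universality* property: under one fixed linear map, the images of the rationally exposed faces of its set of limiting pair frequencies are exactly the non-empty effectively closed convex subsets of $[0,1]^d$. For this marginal, the long-run lower average of a rational gamble on two consecutive variables can be approximated to any precision, but it is undecidable whether it is positive. The marginal has outcomes of lower probability zero. If gambles may involve any number of consecutive variables, undecidability also holds for every imprecise rational polytope of strictly positive mass functions.

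**Key words:** Epistemic independence, independent natural extension, law of large numbers, pair frequencies, undecidability.

## 1 Motivation

A classical law of large numbers for independent and identically distributed variables answers two questions at once. It gives the limiting frequency of each *outcome*, and by multiplication that of each *pattern* of consecutive outcomes. For imprecise probabilities these are different questions.

De Cooman, Miranda and Zaffalon [1] answer the first for their *independent natural extension*, the most conservative joint model for epistemically independent variables. They show that it is strongly factorising, and deduce that sample means of $h(X_i)$ concentrate between the marginal lower and upper previsions of $h$. We ask whether a comparable description exists for sample means of $g(X_i,X_{i+1})$. For the strong product of a rational polytope it does, since the possible limiting frequencies again form a rational polytope. For the independent natural extension we show that it does not.

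Sec. 2 fixes the notation. In Sec. 3 we prove a law of large numbers for windows of $k$ consecutive variables. It identifies the set $\mathcal K_k$ of possible limiting frequencies, and the smallest possible limit $\lambda(g)$ of the sample mean of $g$.

Sec. 4 develops two tools. The more important one shows that epistemic independence, which constrains one variable at a time, can enforce arbitrary rational linear constraints on two neighbouring variables conditional on all the others.

Our main result is in Sec. 5. For one suitable marginal, the faces of $\mathcal K_2$ project onto all non-empty effectively closed convex subsets of a cube, and the test $\lambda(g)>0$ is undecidable for rational gambles on pairs. It follows that $\mathcal K_2$ need not be semialgebraic, and that one-sided derivatives of $\lambda$ at rational gambles can be uncomputable. This marginal has outcomes of lower probability zero. In Sec. 6 we show that undecidability does not depend on that feature: with unrestricted windows, it already occurs for a coin whose probability of heads lies in $[1/3,2/3]$.

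Earlier laws of large numbers under epistemic irrelevance [2,3] concern gambles on single variables. The ergodic theorem in [4] covers windows, but for imprecise Markov chains, where irrelevance is only assessed forward in time. The closest result to ours that we know of is due to Chazottes, Gambaudo, Hochman and Ugalde [5]. They prove that the finite-window marginals of all stationary measures form polytopes on $\mathbb Z$, whereas on $\mathbb Z^2$ their faces project onto all effective convex sets, with a window that depends on the set. We find this behaviour on $\mathbb Z$, with windows of length two. We follow their strategy of passing through recursively enumerable sets of forbidden words, but cannot use the two-dimensional tiling theorems on which they rely.

## 2 Set-up and Basic Notation

Let $\underline P$ be a coherent lower prevision on the gambles on a finite set $\mathcal X$, and let $\mathcal M$ be its credal set, viewed as a set of mass functions. We call this marginal *rational* if $\mathcal M$ is a polytope with rational vertices, *positive* if $\underline P(\{x\})>0$ for all $x$, and *imprecise* if $\mathcal M$ is not a singleton. We use the same symbol for a mass function and its expectation operator.

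Write $\underline E_n$ for the independent natural extension of $n$ copies of $\underline P$, and $\overline E_n$ for the conjugate upper prevision. By [1, Thm. 3],
$$\underline E_n(f)=\sup_{h_1,\dots,h_n}\ \min_{z\in\mathcal X^n}\Big[f(z)-\sum_{i=1}^n\big[h_i(z)-\underline P(h_i(\cdot,z_{-i}))\big]\Big],$$
where the $h_i$ are gambles on $\mathcal X^n$ and $z_{-i}$ omits the $i$-th component. So a linear prevision dominates $\underline E_n$ exactly when it is non-negative on all gambles $h_i(z)-\underline P(h_i(\cdot,z_{-i}))$.

To restate this, write tuples as words. The *slices* of a mass function $p$ on $\mathcal X^n$ are the maps $x\mapsto p(uxv)$, for words $u,v$ of total length $n-1$. Then $\underline E_n$ is the lower envelope of
$$\mathcal M_n:=\{p:\text{ every slice of }p\text{ is a non-negative multiple of an element of }\mathcal M\}.$$
For a rational marginal, $\mathcal M_n$ is a rational polytope that can be computed from $n$.

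We use two further results from [1]. By its Thm. 4, the marginal of $\underline E_n$ on $m$ variables is $\underline E_m$, and $\underline E_{mN}$ is the independent natural extension of $N$ copies of $\underline E_m$. By its Thms. 1 and 5, for every gamble $h$ on $\mathcal X$ and every $\varepsilon>0$,
$$\overline E_n\Big(\frac1n\sum_{i=1}^nh(X_i)<\underline P(h)-\varepsilon\Big)\to0.\tag{1}$$

A *process* on a finite set $\mathcal A$ is a stationary probability measure on $\mathcal A^{\mathbb Z}$. We call the coordinates *cells*, and write $P(w)$ for the probability that the word $w$ occurs at a given place. Let $\mathcal S$ be the set of processes on $\mathcal X$ whose marginal on $n$ consecutive cells lies in $\mathcal M_n$ for every $n$. It is non-empty, convex and weakly compact. We denote by $\mathcal K_k$ the set of its marginals on $k$ consecutive cells.

## 3 The Law of Large Numbers for Windows

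For a gamble $g$ on $\mathcal X^k$ and $n\ge k$, let $\|g\|:=\max|g|$ and
$$G_n:=\sum_{i=1}^{n-k+1}g(X_i,\dots,X_{i+k-1}),\qquad\lambda(g):=\min_{P\in\mathcal S}P(g).$$
Let $\Phi_n$ be the empirical distribution of these $n-k+1$ windows. A standard blocking argument shows that $\mathcal K_k$ is precisely the set of its possible limits.

**Theorem 1 (Weak law for windows).** *Consider an arbitrary coherent marginal.*

1. *For every gamble $g$ on $\mathcal X^k$, $|\underline E_n(G_n)-n\lambda(g)|\le(k-1)\|g\|$.*
2. *Let $U$ be open. If $U$ includes $\mathcal K_k$, then $\underline E_n(\Phi_n\in U)\to1$. If $U$ meets $\mathcal K_k$, then $\overline E_n(\Phi_n\in U)\to1$.*

*Proof.* A minimising process gives $\underline E_n(G_n)\le(n-k+1)\lambda(g)$. Conversely, let $p\in\mathcal M_n$ attain $\underline E_n(G_n)$. Concatenate independent words with law $p$, and shift the result by a uniformly random element of $\{1,\dots,n\}$. Products, marginals and mixtures preserve the slice condition, so this gives some $P\in\mathcal S$. It satisfies $nP(g)\le\underline E_n(G_n)+(k-1)\|g\|$, which proves part 1.

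Suppose $U\supseteq\mathcal K_k$. By separation and compactness, the mass functions outside $U$ are covered by finitely many sets $\{q:q(g)<\lambda(g)-4\varepsilon\}$ with $\varepsilon>0$. Fix one, and choose $m\ge k$ with $(k-1)\|g\|\le m\varepsilon$. Form $N=\lfloor n/m\rfloor$ blocks of length $m$, and apply Eq. (1) to the marginal $\underline E_m$. By part 1, the average of $G_m$ over the blocks is at least $m(\lambda(g)-2\varepsilon)$ with lower probability tending to one. At most $N(k-1)+m$ windows lie in no block, so on this event $\Phi_n(g)\ge\lambda(g)-4\varepsilon$ for large $n$.

Finally, let $P\in\mathcal S$ have its $k$-marginal $q$ in $U$. Under independent repetitions of the $m$-marginal of $P$, the classical law of large numbers makes $\Phi_n$ converge to a point within $O(k/m)$ of $q$. For large $m$, this point is in $U$. ∎

For rational data, part 1 lets us approximate $\lambda(g)$ to any precision by linear programming. It also shows that $\lambda(g)>0$ if and only if $\underline E_n(G_n)\to+\infty$.

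For comparison, consider the strong product of a rational marginal. Its lower prevision of $G_n$ is the least weight of a walk with $n-k+1$ edges in a finite graph, whose edges are the $k$-tuples of vertices of $\mathcal M$. The counterpart of $\lambda(g)$ is therefore a minimum cycle mean, which can be computed exactly, and the counterpart of $\mathcal K_k$ is a rational polytope.

## 4 Two Tools

### 4.1 Constraints on Pairs

**Definition 1.** *Let $\Gamma$ be a set of gambles on $\mathcal A^2$. A mass function $q$ on $\mathcal A^n$* obeys *$\Gamma$ if*
$$\sum_{s,s'\in\mathcal A}\gamma(s,s')\,q(uss'v)\ge0$$
*for all $\gamma\in\Gamma$ and all words $u,v$ of total length $n-2$. A process obeys $\Gamma$ if its marginals on all finite intervals do.*

Such constraints can be imposed through a marginal. The idea is that each cell may hold an encrypted copy of its left neighbour's letter. The correlations involved convey no information by themselves, as with the boxes of Popescu and Rohrlich [6].

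**Proposition 1 (Simulation).** *Let $\Gamma$ be a finite set of rational gambles on $\mathcal A^2$ that is obeyed by some process. There are a finite set $\mathcal X$, a rational marginal on it, disjoint events $A_s\subseteq\mathcal X$ for $s\in\mathcal A$, and a set $\mathcal F\subseteq\mathcal X^2$ of* faults, *such that the map*
$$p^*(s_1\dots s_n):=3^np(A_{s_1}\times\dots\times A_{s_n})$$
*has the following properties.*

1. *It sends $\mathcal M_n$ to mass functions and commutes with marginalisation. Hence each $P\in\mathcal S$ yields a process $P^*$ on $\mathcal A$.*
2. *If under $p\in\mathcal M_n$ almost surely no two consecutive letters form a fault, then $p^*$ obeys $\Gamma$.*
3. *Every process obeying $\Gamma$ equals $P^*$ for some $P\in\mathcal S$ with $P(\mathcal F)=0$.*

*Proof.* Identify $\mathcal A$ with a cyclic group, and rescale so that $\|\gamma\|\le1$ for all $\gamma\in\Gamma$. The elements of $\mathcal X$ are of three types:
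$$\mathsf A(s,\kappa),\qquad\mathsf B(\kappa,\beta),\qquad\mathsf C(s,e,\xi),$$
where $s,\kappa,e\in\mathcal A$, $\beta\in\{0,1\}$ and $\xi\in\{0,1\}^{\mathcal A}$. A dot in place of an argument denotes the union over that argument. Put $A_s:=\mathsf A(s,\cdot)$. Let $\mathcal M$ consist of the mass functions $p$ such that, for all $s,\kappa,\beta$ and $\gamma\in\Gamma$,
$$p(\mathsf A(s,\cdot))=p(\mathsf C(s,\cdot,\cdot)),\qquad p(\mathsf A(\cdot,\kappa))=p(\mathsf B(\kappa,\cdot)),\tag{2}$$
$$\sum_{s',e,\xi}\big[\gamma(e-\kappa,s')+2\,\mathbb I_{\xi(\kappa)\ne\beta}\big]\,p(\mathsf C(s',e,\xi))\ge0.\tag{3}$$
The proof of part 3 will show that $\mathcal M$ is non-empty. The faults are the pairs $\mathsf A(s,\kappa)\mathsf C(s',e,\xi)$ with $e\ne s+\kappa$, and the pairs $\mathsf B(\kappa,\beta)\mathsf C(s',e,\xi)$ with $\xi(\kappa)\neq\beta$.

*Part 1.* By Eq. (2), each type carries one third of the mass of every slice. Summing $3\mathbb I_{A_s}$ over $s$ in one cell therefore amounts to marginalising that cell out.

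*Part 2.* Fix two adjacent cells, and an event of the form $A_s$ in every other cell. Let $r(E,E')$ be the probability of these events together with $E$ and $E'$ in the two cells. In each argument, $r$ is a sum of slices, so it satisfies Eqs. (2) and (3). We get
$$\begin{aligned}r(A_s,A_{s'})&=r(\mathsf A(s,\cdot),\mathsf C(s',\cdot,\cdot))=\sum_\kappa r(\mathsf A(s,\kappa),\mathsf C(s',s+\kappa,\cdot))\\&=\sum_\kappa r(\mathsf A(\cdot,\kappa),\mathsf C(s',s+\kappa,\cdot))=\sum_{\kappa,\beta}r(\mathsf B(\kappa,\beta),\mathsf C(s',s+\kappa,\cdot)).\end{aligned}$$
The first and last equalities use Eq. (2), and the other two the absence of faults. Hence
$$\sum_{s,s'}\gamma(s,s')r(A_s,A_{s'})=\sum_{\kappa,\beta}\ \sum_{s',e,\xi}\gamma(e-\kappa,s')\,r(\mathsf B(\kappa,\beta),\mathsf C(s',e,\xi)).$$
Each inner sum is non-negative by Eq. (3), whose indicator term contributes nothing because there are no faults.

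*Part 3.* Let $(s_i)$ follow a process obeying $\Gamma$. For every $i$, choose a type, a key $\kappa_i\in\mathcal A$ and a vector $\xi_i\in\{0,1\}^{\mathcal A}$, all uniformly and independently. According to its type, let $X_i$ be
$$\mathsf A(s_i,\kappa_i),\qquad\mathsf B(\kappa_i,\xi_{i+1}(\kappa_i))\qquad\text{or}\qquad\mathsf C(s_i,s_{i-1}+\kappa_{i-1},\xi_i).$$
The resulting process $P$ has no faults, and $P^*$ is the law of $(s_i)$. It remains to check Eqs. (2) and (3) for the conditional law of $X_0$ given $Z:=(X_i)_{i\ne0}$.

The type of cell $0$ is independent of $Z$ and all the other random choices. This gives Eq. (2), and reduces Eq. (3) to
$$\mathbb E\big[\gamma(s_{-1}+\kappa_{-1}-\kappa,s_0)+2\,\mathbb I_{\xi_0(\kappa)\ne\beta}\,\big|\,Z\big]\ge0.$$
Let $H$ be the event $X_{-1}\in\mathsf B(\kappa,\cdot)$. Outside $H$, the bit $\xi_0(\kappa)$ does not enter $Z$, so it is conditionally fair and the expectation is at least $-1+1=0$.

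On $H$, the first term is $\gamma(s_{-1},s_0)$. There, $Z$ is a function of $(s_i)_{i\ne-1,0}$ and of the following variables: the types, the $\xi_i$, the keys other than $\kappa_0$, and $s_0+\kappa_0$. These variables determine $H$. They are jointly independent of the whole sequence $(s_i)$, because $\kappa_0$ is uniform. So it suffices that $\mathbb E[\gamma(s_{-1},s_0)\mid(s_i)_{i\ne-1,0}]\ge0$, which holds because $(s_i)$ obeys $\Gamma$. ∎

For a gamble $f$ on $\mathcal A$ we put $\hat f:=3\sum_sf(s)\mathbb I_{A_s}$, so that $P(\hat f)=P^*(f)$.

### 4.2 Computation by Rewriting

We use a variant of the classical encoding of Turing machines by word rewriting [7]. A *machine* is a deterministic one-tape Turing machine. Each cell holds a work symbol, initially blank, and a read-only *background* letter. The machine may be started in any cell, in a fixed non-halting state. Without loss of generality it moves at every step, never goes to the left of its starting cell, and halts only in the right-most cell it has visited.

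A *configuration* is a word with one letter for each visited cell. The letter records the work symbol, two flags saying whether the cell is the *first* or the *last* of the word, and a tag. The tag is the state if the head is in the cell. Otherwise it is *left* or *right*, according to the side of the head on which the cell lies.

Let $\Sigma$ consist of these letters and an extra letter $\square$. Let $\star\in\Sigma$ be the one-letter initial configuration. There are two kinds of *rules* $ab\to a'b'$.

- **Steps.** The head moves from one of two adjacent cells to the other, and $ab$ and $a'b'$ describe these cells before and after the move. Here $b=\square$ if the second cell was unvisited. A step is *available* if the background letter under the head calls for it.
- **Erasures.** If $ab$ ends a configuration and $b$ carries the halting state, then $b'=\square$, and $a'$ is $a$ with the halting state and the flag *last*. If $a$ is a one-letter halting configuration, then $a\square\to\square\square$. Erasures are always available.

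If the machine halts when started in some cell, then for large $m$ the word $\star\square^{m-1}$ placed there can be rewritten into $\square^m$.

A configuration placed on an interval is *live* if the machine reaches it, in zero or more steps, when started in the first cell of the interval.

**Lemma 1.** *Suppose that the machine halts from no starting cell. Let $ab\to a'b'$ be available at cells $i,i+1$, and let $w$ be live on an interval $I$ that meets $\{i,i+1\}$. Assume that $w_i\in\{a,a'\}$ if $i\in I$, and that $w_{i+1}\in\{b,b'\}$ if $i+1\in I$.*

*Then $i\in I$. Moreover, some live configuration on $I$ or $I\cup\{i+1\}$ agrees with $w$ outside $\{i,i+1\}$, and with $a'b'$ on those of the two cells that it covers.*

*Proof.* Neither $b$ nor $b'$ is flagged *first*, so $i\in I$.

Suppose $i+1\in I$. Each of $ab'$ and $a'b$ contains $\square$, has two heads, or has a tag *left* followed by a tag *right*. So neither occurs in $w$. If $w_iw_{i+1}=a'b'$, keep $w$. Otherwise $w_iw_{i+1}=ab$. Since $w$ is not halting, the rule is a step, and we take the successor of $w$.

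Suppose $i+1\notin I$. If $w_i=a'$, keep $w$. Otherwise $w_i=a$ is flagged *last*, so the rule is a step into an unvisited cell. Again we take the successor of $w$. ∎

## 5 A Universal Marginal

A subset of $\mathbb R^d$ is *effectively closed* if its complement is the union of a recursively enumerable family of open boxes with rational corners. Given gambles $h=(h_1,\dots,h_d)$ on $\mathcal X$ and a gamble $g$ on $\mathcal X^2$, let
$$R(g):=\{P(h):P\in\mathcal S,\ P(g)=\lambda(g)\}.$$
This is a linear image of the face of $\mathcal K_2$ exposed by $g$. In the sense of Thm. 1, it consists of the possible limits of the sample mean of $h$ when that of $g$ is as small as possible.

**Theorem 2 (Universality).** *For every $d\ge1$ there are a finite set $\mathcal X$, a rational marginal and rational gambles $h_1,\dots,h_d$ on $\mathcal X$ such that:*

1. *the sets $R(g)$, for rational gambles $g$ on $\mathcal X^2$, are exactly the non-empty effectively closed convex subsets of $[0,1]^d$;*
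2. *no algorithm decides, given a rational gamble $g$ on $\mathcal X^2$, whether $\lambda(g)>0$.*

### 5.1 The Construction

Let $\mathcal Y:=\{0,1\}^d$, and let $W_1,W_2,\dots$ be a standard enumeration of the recursively enumerable sets of non-empty words over $\mathcal Y$. A process on $\mathcal Y$ *avoids* $W_t$ if it gives probability zero to every word in $W_t$. Put
$$\mathcal A:=\mathcal Y\times\{\text{marked},\text{unmarked}\}\times\{-,\bullet,+\}\times\Sigma.$$
The first two components form the background, and we call the third the *token*. A *segment* runs from a marked cell up to, but not including, the next marked cell.

The alphabet $\Sigma$ belongs to the following machine. Started in an unmarked cell, it runs forever. Started in a marked cell, it measures the distance $t$ to the next mark. It then enumerates $W_t$ while reading ever more $\mathcal Y$-letters from its starting cell onwards, and halts if it finds an occurrence of a word in $W_t$.

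Let $\Gamma$ express the following conditions on any two adjacent cells of a word. Components that are not mentioned are held fixed.

- **(C1)** The word has probability zero unless the following hold. If the second cell is unmarked, the tokens are $--$, $-\bullet$, $\bullet+$ or $++$. If the second cell is marked, the first token is not $-$. If the first cell is marked, its token is not $+$.
- **(C2)** If the second cell is unmarked, replacing the tokens $\bullet+$ by $-\bullet$ preserves the probability.
- **(C3)** Changing the $\Sigma$-letter of the first cell at most doubles the probability.
- **(C4)** Replacing $\square$ by $\star$ in the first cell at least doubles the probability.
- **(C5)** Applying an available rule does not decrease the probability.

These are finitely many rational constraints of the form in Definition 1. The first two will serve to select the segment length $t$, and the other three to exclude halting. Define
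$$f_t:=t^2\,\mathbb I_{\text{marked with token }\bullet}-2t\,\mathbb I_{\text{marked}}+1.$$

**Lemma 2.** *Every process $\nu$ that avoids $W_t$ is the $\mathcal Y$-component of a process $T$ that obeys $\Gamma$ and has $T(f_t)=0$.*

*Proof.* Draw the $\mathcal Y$-letters from $\nu$, and mark the cells congruent to $1$ modulo $t$. Almost surely, the machine halts from no cell.

Let $n$ be a multiple of $t$. In each segment within $\{1,\dots,n\}$, independently place $\bullet$ in a uniformly random cell, with $-$ before it and $+$ after it. Given the background, let $\psi(z)$ be the largest number of disjoint live configurations occurring in $z\in\Sigma^n$. Draw $z$, independently of the tokens, with probability proportional to $2^{\psi(z)}$.

We check the constraints for each fixed background. Conditions (C1) and (C2) are immediate. A cell belongs to at most one member of a disjoint family, which gives (C3). No configuration contains $\square$, and $\star$ is live everywhere, which gives (C4). For (C5), apply a rule at cells $i,i+1$. By Lemma 1, at most one member of a disjoint family meets these cells, and it can be replaced by one that occurs in the new word and is still disjoint from the others.

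So the resulting law $q_n$ on $\mathcal A^n$ obeys $\Gamma$. Pass to a subsequence along which the expected frequency under $q_n$ of every finite word converges. The limits define a process $T$. It obeys $\Gamma$, because the inequalities in Definition 1 survive marginalisation, averaging and limits. Its $\mathcal Y$-component is $\nu$. Marked cells have frequency $1/t$, and marked cells with token $\bullet$ have frequency $1/t^2$, so $T(f_t)=0$. ∎

Taking $W_t$ empty shows that some process obeys $\Gamma$. From now on we use the marginal that Prop. 1 provides for $\Gamma$. It does not depend on $t$.

### 5.2 Selecting a Computation with a Gamble

The next result is a process-level form of Thm. 2. Selecting a segment length by minimisation is an idea that also appears in work on quantum spin chains [8].

**Proposition 2.** *From $t$ one can compute a rational gamble $g_t$ on $\mathcal X^2$ with $\lambda(g_t)\ge0$ and the following property. The $\mathcal Y$-components of the processes $P^*$, for $P\in\mathcal S$ with $P(g_t)=0$, are exactly the processes that avoid $W_t$.*

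*Proof.* Consider the words in $\mathcal A^{2t+1}$ whose first cell is marked. For $1\le\ell\le2t$, let $D_\ell$ consist of those whose next mark is in cell $\ell+1$. Let $D_\infty$ consist of those with no further mark. Put
$$F_t:=\mathbb I_{D_\infty}+\sum_{\ell=1}^{2t}\mathbb I_{D_\ell}\big(t^2\,\mathbb I_{\text{first token is }\bullet}-2t+\ell\big).$$

Let a mass function $q$ on $\mathcal A^{2t+1}$ obey $\Gamma$. On $D_\ell$, condition (C1) forces the tokens of the first segment to be a single $\bullet$, with $-$ before it and $+$ after it. By (C2), its $\ell$ possible positions are equally likely. Therefore
$$q(F_t)=q(D_\infty)+\sum_{\ell=1}^{2t}\frac{(\ell-t)^2}{\ell}\,q(D_\ell)\ge0.\tag{4}$$

Now let $T$ be any process on $\mathcal A$, whether or not it obeys $\Gamma$. Consider the events that $D_\ell$ starts at cell $-j$, for $0\le j<\ell\le 2t$, and that $D_\infty$ starts at cell $-j$, for $0\le j\le2t$. In each of them, $-j$ is the last marked cell not after cell $0$, so they are disjoint. Hence
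$$\delta(T):=1-\sum_{\ell=1}^{2t}\ell\,T(D_\ell)-(2t+1)T(D_\infty)\ge0.$$
The events $D_1,\dots,D_{2t},D_\infty$ partition the event that the first cell is marked, so
$$T(f_t)\ge T(F_t)+\delta(T).\tag{5}$$

*The gamble.* For $p\in\mathcal M_{2t+1}$, let $N(p)$ be the expected number of faults. By Prop. 1 and Eq. (4), $N(p)=0$ implies $p^*(F_t)\ge0$. By inspecting the finitely many vertices of $\mathcal M_{2t+1}$, we can therefore compute an integer $J\geq0$ such that
$$p^*(F_t)+JN(p)\ge0$$
at every vertex, and by linearity on all of $\mathcal M_{2t+1}$. Define
$$g_t(x,x'):=\hat f_t(x)+(2tJ+1)\,\mathbb I_{\mathcal F}(x,x').$$
The marginal of any $P\in\mathcal S$ on $2t+1$ cells has $N=2tP(\mathcal F)$. With Eq. (5), this gives $P(g_t)\ge P(\mathcal F)\ge0$.

*Every avoiding process occurs.* This follows from Lemma 2 and part 3 of Prop. 1.

*No other process occurs.* Let $P(g_t)=0$. Then $P(\mathcal F)=0$, so $T:=P^*$ obeys $\Gamma$ and $T(f_t)=0$. Eqs. (4) and (5) give $T(F_t)=\delta(T)=0$. So $T(D_\ell)=0$ for all $\ell\ne t$, including $\ell=\infty$, and $T(D_t)=1/t$. Almost surely, then, every cell lies in a segment of length $t$.

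Suppose that some word of $W_t$ has positive probability. Then with positive probability the machine halts from some cell. By stationarity and countable additivity, there is a word in some $\mathcal A^{m+1}$, of positive probability, whose background allows $\star\square^{m-1}$ to be rewritten into $\square^m$ on the first $m$ cells. Let $\tau(z)$ be the probability of this word after its first $m$ $\Sigma$-letters are replaced by $z$. By (C3), $\tau$ is strictly positive. But (C5) and (C4) give
$$\tau(\square^m)\ge\tau(\star\square^{m-1})\ge2\tau(\square^m),$$
a contradiction. ∎

### 5.3 Proof of Theorem 2 and Consequences

Let $h_j:=\hat y_j$, where $y_j$ is the $j$-th bit of the $\mathcal Y$-component. Then $P(h)\in[0,1]^d$ is the mean $\mathcal Y$-letter under $P^*$.

Consider a non-empty effectively closed convex set $R\subseteq[0,1]^d$. As in [5, Prop. 13], we describe it by forbidden words. Let $W$ consist of the words, of any length $m\ge1$, whose average letter is outside $R+[-1/m,1/m]^d$. This says that a certain compact rational cube is covered by the boxes making up the complement of $R$. So $W$ is recursively enumerable, say $W=W_t$.

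If a process avoids $W$, then by convexity its mean is in $R+[-1/m,1/m]^d$ for all $m$, and hence in $R$. Conversely, let $\rho\in R$, and let $U_1,\dots,U_d$ be independent and uniform on $[0,1)$. Give cell $i$ the bits
$$\lfloor(i+1)\rho_j+U_j\rfloor-\lfloor i\rho_j+U_j\rfloor,\qquad j=1,\dots,d.$$
This is a process with mean $\rho$. It avoids $W$, since any $m$ consecutive $j$-th bits sum to within $1$ of $m\rho_j$. By Prop. 2, $\lambda(g_t)=0$ and $R(g_t)=R$.

Next, let $g$ be any rational gamble on $\mathcal X^2$. Clearly $R(g)$ is a non-empty convex subset of $[0,1]^d$. Separation from the compact convex set $\{(P(h),P(g)):P\in\mathcal S\}$ shows that $\rho\notin R(g)$ if and only if
$$a\cdot\rho<\lambda(a\cdot h+bg)-b\lambda(g)\quad\text{for some }a\in\mathbb Q^d,\ b\in\mathbb Q.$$
By Thm. 1, the right-hand side can be approximated to any precision, uniformly in $a$ and $b$. We can thus enumerate the rational boxes whose closures lie in one of these open half-spaces, and $R(g)$ is effectively closed. This proves part 1.

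For part 2, given a Turing machine, compute an index $t$ such that $W_t$ contains all non-empty words if that machine halts, and is empty otherwise. The minimum defining $\lambda(g_t)$ is attained, so by Prop. 2, $\lambda(g_t)>0$ exactly when the machine halts. ∎

**Corollary 1.** *Consider the marginal of Thm. 2.*

1. *For $d=2$, the set $\mathcal K_2$ is not semialgebraic. In particular, it is not the projection of the feasible set of any finite linear or semidefinite programme.*
2. *For $d=1$, the right derivatives at zero of the maps $\varepsilon\mapsto\lambda(g+\varepsilon h)$, for rational $g$ on $\mathcal X^2$, are exactly the numbers in $[0,1]$ that are suprema of computable rational sequences. Some of them are therefore uncomputable.*

*Proof.* If $\mathcal K_2$ were semialgebraic, so would every $R(g)$ be, by the Tarski–Seidenberg theorem. But $\{\rho\in[0,1]^2:\rho_2\ge e^{\rho_1-1}\}$ is not.

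For part 2, let $P_\varepsilon\in\mathcal S$ minimise $g+\varepsilon h$, where $\varepsilon>0$. Then
$$P_\varepsilon(h)\le\frac{\lambda(g+\varepsilon h)-\lambda(g)}{\varepsilon}\le\min R(g).$$
Every limit point of $P_\varepsilon$ as $\varepsilon\downarrow0$ minimises $g$, so the derivative is $\min R(g)$. The minimum of a non-empty effectively closed subset of $[0,1]$ is a supremum of the stated kind. Conversely, $[\omega,1]$ is effectively closed for every such supremum $\omega\in[0,1]$. ∎

## 6 Positive Marginals

The universal marginal was built for the purpose, and it is not positive. If we let the window grow, undecidability needs no special marginal.

**Theorem 3.** *Fix any rational, positive and imprecise marginal. No algorithm decides, given $k$ and a rational gamble $g$ on $\mathcal X^k$, whether $\lambda(g)>0$.*

We first pass to a combinatorial problem. An *instruction* is a triple $(u,v,\delta)$ of two binary words and a bit. Given a set of instructions, we call $\psi:\{0,1\}^n\to\mathbb R$ *admissible* if:

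- changing any $0$ into a $1$ increases $\psi$ by an amount in $[0,1]$;
- for each instruction $(u,v,\delta)$, this amount is $\delta$ whenever the change turns a factor $u0v$ into $u1v$.

**Lemma 3.** *For a marginal as in Thm. 3, one can compute from any finite set of instructions a rational gamble $g$ with $\lambda(g)\ge0$, such that $\lambda(g)=0$ if and only if admissible functions exist for all $n$.*

*Proof.* Take an edge of $\mathcal M$, with end points $\mu_0,\mu_1$. Extend it in both directions until it meets the boundary of the probability simplex, in $\sigma_0$ and $\sigma_1$. By positivity, and after ordering these points suitably, $\mu_\delta$ is proportional to $\sigma_0+\alpha\Lambda^\delta\sigma_1$ for some $\alpha>0$ and $\Lambda>1$. Also by positivity, there are two outcomes, which we name $0$ and $1$, with $\sigma_0(0)>0=\sigma_1(0)$ and $\sigma_1(1)>0=\sigma_0(1)$.

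Choose rational gambles $\varphi,\varphi_0,\varphi_1$ on $\mathcal X$ with lower prevision zero, attained exactly on the edge, at $\mu_0$ and at $\mu_1$, respectively. For an instruction $(u,v,\delta)$, consider the gamble equal to $\varphi_\delta(x)$ on the words $uxv$, $x\in\mathcal X$, and zero on all other words of that length. Let $g$ be the sum of these gambles and $\varphi$, cylindrically extended to a common window.

By the slice condition, each summand has non-negative expectation, so $\lambda(g)\geq0$. A process $P\in\mathcal S$ has $P(g)=0$ exactly when all its slices are multiples of points of the edge, and those taken between $u$ and $v$ are multiples of $\mu_\delta$.

Suppose $P(g)=0$. Every word has positive probability, since the marginal is positive. For a binary word $x$ with $|x|$ ones, define $\psi(x)$ by
$$P(x)=\big(\mu_0(1)/\mu_0(0)\big)^{|x|}\Lambda^{\psi(x)}.$$
Along the edge, the ratio of the masses of $1$ and $0$ increases by the factor $\Lambda$ from $\mu_0$ to $\mu_1$. So $\psi$ is admissible.

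Conversely, given an admissible $\psi$, let $p$ be the mass function proportional to
$$\sum_{x\in\{0,1\}^n}\alpha^{|x|}\Lambda^{\psi(x)}\,\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}.$$
Its slices are non-negative combinations of vectors $\sigma_0+\alpha\Lambda^\theta\sigma_1$, where $\theta\in[0,1]$ is an increment of $\psi$. They are therefore multiples of points of the edge. Between $u$ and $v$, only those $x$ that show $u$ and $v$ in the same places contribute, and for them $\theta=\delta$. So $p\in\mathcal M_n$ and $p(G_n)=0$. If this holds for all $n$, then $\lambda(g)=0$ by Thm. 1. ∎

*Proof of Theorem 3.* Take a machine that ignores the background, and list $\Sigma\setminus\{\square\}$ as $c_1,\dots,c_r$. Encode a set $U\subseteq\Sigma$ by the *block*
$$\langle U\rangle:=110\,\epsilon_10\,\epsilon_20\cdots\epsilon_r0,\qquad\epsilon_j=1\iff c_j\in U.$$
We omit set braces, so $\langle\square\rangle=\langle\emptyset\rangle$. For every $U\subseteq\Sigma$ we issue the following instructions.

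- **(I1)** Passing from $\langle U\rangle\langle\square\rangle$ to $\langle U\rangle\langle\star\rangle$ has increment $1$.
- **(I2)** For every rule $ab\to a'b'$, the at most two bit changes leading from $\langle U\rangle\langle a'\rangle\langle b'\rangle$ through $\langle U\rangle\langle a,a'\rangle\langle b'\rangle$ to $\langle U\rangle\langle a,a'\rangle\langle b,b'\rangle$ have increment $0$.

By Lemma 3, it suffices to show that admissible functions exist for all $n$ if and only if the machine does not halt.

*Suppose the machine halts.* Choose $m$ such that $\star\square^{m-1}$ can be rewritten into $\square^m$. Assume that $\psi$ is admissible on words as long as $m+1$ blocks, and put $\Psi(z):=\psi(\langle\square\rangle\langle z_1\rangle\cdots\langle z_m\rangle)$ for $z\in\Sigma^m$. The word $\langle a\rangle\langle b\rangle$ lies bitwise below $\langle a,a'\rangle\langle b,b'\rangle$. So by monotonicity and (I2), no rule decreases $\Psi$. With (I1), we get the contradiction
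$$\Psi(\square^m)\ge\Psi(\star\square^{m-1})=\Psi(\square^m)+1.$$

*Suppose the machine does not halt.* A *copy* of a live configuration $w_1\dots w_\ell$ in a binary word $x$ is an interval on which $x$ is bitwise at least $\langle w_1\rangle\cdots\langle w_\ell\rangle$. Let $\psi(x)$ be the largest number of disjoint copies of live configurations in $x$. This function is monotone, and its increments are at most $1$, since a bit lies in at most one of a family of disjoint copies.

Assume that $x$ has a factor $\langle U\rangle\langle V\rangle$ or $\langle U\rangle\langle V\rangle\langle V'\rangle$, and that some block of a copy overlaps $\langle V\rangle$ or $\langle V'\rangle$. That block starts inside the factor, after its first position, at a place where $x$ reads $11$. The only such places are the starts of $\langle V\rangle$ and $\langle V'\rangle$. So the block is aligned with one of these, and its letter belongs to $V$ or $V'$, respectively.

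In the situation of (I1), it follows that no copy meets the block $\langle\square\rangle$. Turning it into $\langle\star\rangle$ creates one more disjoint copy, so the increment is $1$.

For (I2), take a largest disjoint family of copies in the word containing $\langle U\rangle\langle a,a'\rangle\langle b,b'\rangle$. Lemma 1 applies to any member that meets the last two of these blocks. So there is at most one such member, and it can be replaced by a copy, still disjoint from the others, in the word containing $\langle U\rangle\langle a'\rangle\langle b'\rangle$. By monotonicity, both increments vanish. Hence $\psi$ is admissible for every $n$. ∎

We can also group the variables into blocks of length $k$, and sum $g$ over the $k$ windows that start in the first of two consecutive blocks. By associativity and Thm. 1, this pair gamble has long-run lower average $k\lambda(g)$ for the positive rational marginal $\underline E_k$. So the problem is undecidable for pair gambles and positive marginals as well, provided the marginal is part of the input.

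## 7 Conclusions

The weak law of large numbers for the independent natural extension carries over from outcomes to patterns, but its explicit form does not. The set $\mathcal K_1$ is the marginal credal set itself. For a suitable rational marginal, the faces of $\mathcal K_2$ already project onto every non-empty effectively closed convex subset of a cube, which is all that the approximability of $\lambda$ permits. The strong product has the same marginalisation, associativity and strong factorisation properties, and its frequency sets are rational polytopes. Those properties therefore do not determine the behaviour of pairs.

We have proved undecidability under any two of three restrictions: a fixed marginal, windows of length two, and positivity. We do not know whether it holds under all three, nor whether some fixed window suffices for an imprecise coin.
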